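# HOW SMALL MUST THE RESAMPLE BE? THE $m$-OUT-OF-$n$ BOOTSTRAP TEST FOR TREATMENT BY COVARIATE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Treatment by covariate interactions can be detected by selecting the best marginal predictor and calibrating its slope with the $m$-out-of-$n$ bootstrap. For a fixed number $p$ of covariates, this test is known to be valid whenever $m\to\infty$ and $m=o(n)$. We ask how small $m$ must be when $p$ grows. We assume sub-Gaussian data, scores that are not nearly collinear, working models of fixed dimension, and $m$ larger than a power of $\log(pn)$. Then $m=o(n/\log^2p)$ is always sufficient. For standardized covariates, $m=o(n/\log p)$ is always necessary, and the type I error rate of the equal-tailed test tends to one if $m\log p/n\to\infty$. Both bounds are attained, and we give an exact criterion for the cases between them. We prove that the Bickel–Sakov rule, run over a suitable range, finds a valid $m$ without knowledge of the dependence. Multiplying the statistic by $\sqrt{1+m/n}-\sqrt{m/n}$ restores validity for every $m=o(n)$. For standardized, weakly dependent scores of equal variance it does so even for $m=n$. The results extend to sequential steps with a fixed conditioning set and to the doubly robust test.

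*Key words and phrases:* Double robustness; High-dimensional inference; $m$-out-of-$n$ bootstrap; Non-regular asymptotics; Personalized medicine; Superconcentration.

## 1. Introduction

Tailoring treatment to patients requires knowing which baseline variables modify its effect, and the list of candidates is often long. Qian, Chakraborty, Maiti and Cheung (2021) approach this problem by selecting the most informative covariate and testing its slope. Because selection makes the slope non-regular, they calibrate it with the $m$-out-of-$n$ bootstrap. Their method is meant for many covariates. Its theory keeps their number $p$ fixed, and they leave diverging $p$ open.

Several tests for marginal screening are available. McKeague and Qian (2015) introduced the selected slope as a test statistic for fixed $p$. Luedtke and van der Laan (2018) allowed $p$ to grow by using a stabilized one-step estimator. Hill (2026) allows exponential growth by applying a multiplier bootstrap to the largest absolute slope, building on the approximations of Chernozhukov, Chetverikov and Kato (2017). These methods do not involve a resample size.

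In the theory of resampling, $m\to\infty$ with $m=o(n)$ is the standard remedy for non-regularity (Dümbgen, 1993; Bickel, Götze and van Zwet, 1997). Bickel and Sakov (2008) justify a data-driven choice of $m$ for extrema. The remedy can fail along drifting parameter sequences (Andrews and Guggenberger, 2010), and Hall and Miller (2009) study it for ranks of many populations. We know of no work that determines how $m$ must depend on the number of candidates over which a statistic is selected.

In this paper we determine that dependence. The obstacle occurs at the exact null hypothesis. Centering the bootstrap slope at the observed slope shifts the reference distribution by an amount of order $(m\log p/n)^{1/2}$. This shift must be small relative to the *spread* of the absolute statistic, which can be as small as $(\log p)^{-1/2}$. Under the assumptions in Appendix A, we obtain:

- a necessary and sufficient condition on $m$;
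- universal bounds $n/\log^2p$ and, for standardized covariates, $n/\log p$, both of which are attained;
- validity of the adaptive choice of $m$, over a restricted range, for diverging $p$;
- a scalar correction that removes the shift.

Section 2 gives the thresholds for randomized trials. Section 3 treats the adaptive rule and the correction, and Section 4 the sequential and doubly robust tests. Section 5 gives numerical values and Section 6 a discussion. Assumptions and proofs are in the appendices.

## 2. Marginal Screening Test with Many Covariates

### 2.1 Marginal regression

We observe $n$ independent copies of $O=(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. The law of $O$ may depend on $n$, and $p\to\infty$. In a randomized trial $q_0(X)=P(A=1\mid X)$ is known; put $W=A-q_0(X)$. Let $\phi_\zeta(X)$ be a possibly incorrect model for $E(Y\mid X)$, and let $\hat\zeta$ estimate $\zeta_0$.

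Write $\mathbb P_n$ for the sample average and $\hat U_k=X_k-\mathbb P_n(W^2X_k)/\mathbb P_nW^2$. The statistic of Qian et al. (2021) is $T_n=n^{1/2}\hat\theta_{\hat k}$, where

$$
\hat v_k=\mathbb P_n(W^2\hat U_k^2),\qquad
\hat\theta_k=\frac{\mathbb P_n[W\{Y-\phi_{\hat\zeta}(X)\}\hat U_k]}{\hat v_k},\qquad
\hat k=\arg\max_k\hat v_k\hat\theta_k^2 .
$$

Let $U_k,v_k,\theta_k$ be the population versions. The null hypothesis is $H_0:\theta_1=\dots=\theta_p=0$, which holds when the treatment effect is constant. The scores are

$$
\xi_k=v_k^{-1/2}\,WU_k\{Y-\phi_{\zeta_0}(X)-\beta_0W\},\qquad \beta_0=E[W\{Y-\phi_{\zeta_0}(X)\}]/EW^2 .
$$

Let $Z\sim N(0,\Sigma)$ with $\Sigma=\operatorname{Cov}(\xi)$, and define

$$
K=\arg\max_k|Z_k|,\qquad M=Z_K/v_K^{1/2},\qquad \bar F(x)=P(|M|>x).
$$

Thus $\bar F(|T_n|)$ is the p-value that one would use if the Gaussian null law were known.

We call the covariates *standardized* if all $v_k$ are equal, and then take $v_k=1$. With a constant propensity score this means that the $X_k$ have equal variances. In the standardized case $|M|=\|Z\|$, where $\|\cdot\|$ is the maximum norm. We write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

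### 2.2 Size of the $m$-out-of-$n$ bootstrap test

Draw $m$ observations with replacement and repeat the whole calculation, including the selection, to obtain $T_m^*=m^{1/2}\hat\theta^*_{\hat k^*}$. Put

$$
s=(m/n)^{1/2},\qquad \lambda=\frac{1+s}{\sqrt{1+s^2}} .
$$

The test compares $T_n$ with the conditional law $P^*$ of $m^{1/2}(\hat\theta^*_{\hat k^*}-\hat\theta_{\hat k})=T_m^*-sT_n$. We use the equal-tailed p-value

$$
\hat P_m=2\min\{P^*(T_m^*-sT_n\le T_n),\ P^*(T_m^*-sT_n\ge T_n)\}. \tag{2.1}
$$

A p-value is called *valid* if it converges in distribution to the uniform law under $H_0$. Throughout, $\underline m\le m\le n$, where the floor $\underline m$ satisfies $\underline m/\log^{12}(pn)\to\infty$.

**Theorem 1.** *Assume (A1)–(A4) in Appendix A and $H_0$. Suppose that $m=o(n)$, or that the covariates are standardized. Then $\bar F(|T_n|)$ is valid, and*

$$
\hat P_m=\bar F(\lambda|T_n|)+o_P(1). \tag{2.2}
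$$

*Let $M'$ be an independent copy of $M$, and put $\kappa_n=P(\lambda^{-1}\le|M'/M|\le\lambda)$. Then $\hat P_m$ is valid if and only if $\kappa_n\to0$, and $\hat P_m\to0$ in probability if and only if $\kappa_n\to1$.*

The bootstrap therefore inflates the statistic by the factor $\lambda\approx1+(m/n)^{1/2}$. This is harmless exactly when it is negligible against the relative fluctuation of $|M|$.

To make the criterion explicit, consider two structures. In each, the covariates are standardized and all $Z_k$ have the same variance $\sigma^2$.

- **(W)** The absolute row sums of $\Sigma$ are bounded.
- **(E)** All correlations equal $\rho=\rho_n$, and $\rho\log p\to\infty$.

**Theorem 2.** *Assume (A1)–(A4) and $H_0$, and fix $\alpha\in(0,1)$.*

*(i) If $m=o(n/\log^2p)$, then $\hat P_m$ is valid.*

*(ii) Suppose the covariates are standardized. There is $c_0>0$, depending only on the constants in (A1)–(A3), such that*

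$$
P(\hat P_m\le\alpha)\ge\bar\Phi\{z_\alpha-c_0(m\log p/n)^{1/2}\}-o(1).
$$

*Hence the type I error rate can tend to $\alpha$ only if $m=o(n/\log p)$. It tends to one if $m\log p/n\to\infty$.*

*(iii) Under (W), if $2(m/n)^{1/2}\log p\to\tau\in[0,\infty]$, then*

$$
P(\hat P_m\le\alpha)\to1-(1-\alpha)^{\exp(\tau)}.
$$

*(iv) Under (E), if $\{2(1-\rho)m\log p/(\rho n)\}^{1/2}\to\tau\in[0,\infty]$, then*

$$
P(\hat P_m\le\alpha)\to\min\{1,\,2\bar\Phi(z_{\alpha/2}-\tau)\}.
$$

**Remark 1.** Part (iii) shows that (i) is sharp. Part (iv) with constant $\rho$ shows that the rate in (ii) is sharp. Taking $\rho=(\log p)^{1-a}$ gives every intermediate threshold $n/\log^ap$, $1<a<2$. These cases occur in balanced trials with Gaussian covariates and an independent Gaussian outcome. Weak dependence, where the maximum is superconcentrated in the sense of Chatterjee (2014), is the least favorable case.

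**Remark 2.** A symmetric p-value does not avoid the problem. For $m=o(n)$, (B.4) below gives

$$
P^*(|T_m^*-sT_n|\ge|T_n|)=\tfrac12\bar F(\lambda|T_n|)+\tfrac12\bar F\Big(\frac{1-s}{\sqrt{1+s^2}}|T_n|\Big)+o_P(1).
$$

If the covariates are standardized and $m\log p/n\to\infty$, this converges to the constant $1/2$, because $s|T_n|\to\infty$ while $\operatorname{Var}\|Z\|$ is bounded.

**Remark 3.** One may standardize within the sample and each resample by using $\hat v_{\hat k}^{1/2}\hat\theta_{\hat k}$ in place of $\hat\theta_{\hat k}$. The same proofs then give all the results for standardized covariates, with $M=Z_K$, whatever the original units.

## 3. Adaptive Choice of $m$ and a Corrected Test

The threshold in Theorem 1 depends on the unknown $\Sigma$. We first show that the rule of Bickel and Sakov (2008) adapts to it. Fix $d\in(0,1)$, put $m_j=\lceil d^jn\rceil$, and let $H_m$ be the conditional distribution function of $T_m^*-sT_n$. Let $\hat m=m_{\hat j}$, where $\hat j$ minimizes

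$$
\sup_x|H_{m_j}(x)-H_{m_{j+1}}(x)|
$$

over the indices with $\underline m\le m_{j+1}$ and $m_j\le\overline m$. We assume that such indices exist.

Qian et al. (2021) precede this rule by a pretest. They use $m=n$ if $|T_n|/\hat\sigma_n\ge\max\{(c\log n)^{1/2},z_{\alpha/(2p)}\}$, where $\hat\sigma_n$ is a standard error and $c>0$ is a constant. Otherwise they apply the rule.

**Theorem 3.** *Assume (A1)–(A4), $H_0$ and $\underline m=o(n/\log^2p)$. Suppose that $\overline m=o(n)$, or that the covariates are standardized and $\overline m=n$.*

*(i) We have $\hat P_{\hat m}=\bar F(|T_n|)+o_P(1)$, so $\hat P_{\hat m}$ is valid.*

*(ii) Suppose also that the covariates are standardized, all $Z_k$ have variance $\sigma^2$, and $\hat\sigma_n=\sigma+o_P(1/\log p)$. Then the procedure with the pretest has type I error rate tending to $\alpha$.*

A suitable floor exists whenever $\log p=o(n^{1/14})$. If each $H_{m_j}$ is estimated from $B$ resamples, the result persists when $B/\log\log n\to\infty$. This follows from (F1) below and a union bound over the $O(\log n)$ grid points.

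The shift can also be removed directly. Let $\tilde P_m$ be (2.1) with $T_n$ on the right of each inequality replaced by

$$
\big(\sqrt{1+m/n}-\sqrt{m/n}\big)\,T_n .
$$

Equivalently, $\tilde P_m$ compares $T_n$ with the uncentered variable $T_m^*/\sqrt{1+s^2}$. Uncentered resampling tests are classical (Politis, Romano and Wolf, 1999; Bickel and Ren, 2001). The additional factor accounts for repeated observations in the resample.

**Theorem 4.** *Assume (A1)–(A4).*

*(i) Under $H_0$, if $m=o(n)$, then $\tilde P_m=\bar F(|T_n|)+o_P(1)$.*

*(ii) Under $H_0$ and (W), the same holds for every sequence $\underline m\le m\le n$.*

*(iii) Suppose that $m=o(n)$, or that the covariates are standardized. If $(n/\log p)^{1/2}\max_k|\theta_k|\to\infty$, then $\tilde P_m\to0$ in probability.*

**Remark 4.** Under (W), the ordinary bootstrap test rejects a true null with probability tending to one. By (ii), it becomes asymptotically exact once the statistic is multiplied by $\sqrt2-1$. This is an effect of large $p$; for $p=1$ the same factor makes the test conservative.

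## 4. Extension to Sequential and Doubly Robust Tests

Let $J$ be a nonrandom set of covariates already included, and put $\tilde X_J=(1,X_J^{\mathsf T})^{\mathsf T}$. Label the remaining candidates $1,\dots,p$. In a randomized trial, set

$$
a_\zeta=W\{Y-\phi_\zeta(X)\},\qquad\omega_\zeta=W^2 .
$$

In an observational study, let $q_\zeta$ model $q_0$ and let $h_\zeta$ model $h_0(X)=E(Y\mid X,A=0)$. Following the G-estimation of Robins (1994), set

$$
a_\zeta=\{A-q_\zeta(X)\}\{Y-h_\zeta(X)\},\qquad\omega_\zeta=A\{A-q_\zeta(X)\}.
$$

In either case let $\hat U_k=X_k-\tilde X_J^{\mathsf T}\hat\eta_k$, where $\mathbb P_n(\omega_{\hat\zeta}\tilde X_J\hat U_k)=0$. Put

$$
\hat v_k=\mathbb P_n(\omega_{\hat\zeta}\hat U_k^2),\qquad \hat\theta_k=\mathbb P_n(a_{\hat\zeta}\hat U_k)/\hat v_k,
$$

and define $\hat k$ and $T_n$ as before. These are the sequential and doubly robust statistics of Qian et al. (2021).

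Population quantities are evaluated at $\zeta_0$. Put $R_\zeta=a_\zeta-\omega_\zeta\tilde X_J^{\mathsf T}\beta_0$, where $\beta_0$ solves $E(\tilde X_JR_{\zeta_0})=0$. With $\psi$ the influence function of $\hat\zeta$, and a dot denoting the gradient in $\zeta$, the scores are

$$
\xi_k=v_k^{-1/2}\{U_kR_{\zeta_0}+E(U_k\dot R_{\zeta_0})^{\mathsf T}\psi\}. \tag{4.1}
$$

They satisfy $E\xi_k=v_k^{1/2}\theta_k$. In a trial the second term vanishes, and $J=\emptyset$ gives Section 2.

**Theorem 5.** *Under (A1)–(A4), Theorems 1–4 hold for these statistics with the scores (4.1). Moreover, $H_0$ holds if $E(Y\mid X,A)=h_0(X)+A\tilde X_J^{\mathsf T}\beta$ for some $\beta$ and, in the observational case, $q_{\zeta_0}=q_0$ or $h_{\zeta_0}=h_0$.*

The conclusions transfer to a selected set that equals $J$ with probability tending to one.

## 5. Numerical Illustration

Table 1 shows the rejection probability of the leading term $\bar F(\lambda|M|)$ in (2.2), for standardized covariates and $\Sigma=I$. The entries are evaluations of a formula, not simulations, and they omit the remainder in (2.2). They suggest that the shift matters even when only one percent of the sample is resampled.

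*Table 1. Values of $1-\{1-2\bar\Phi(x/\lambda)\}^p$, where $\bar F(x)=0.05$.*

| $m/n$ | 0.001 | 0.01 | 0.05 | 0.10 |
|---|---|---|---|---|
| $p=50$ | 0.07 | 0.13 | 0.26 | 0.36 |
| $p=1000$ | 0.08 | 0.19 | 0.50 | 0.71 |

Qian et al. (2021) report that the ordinary bootstrap over-rejects in their simulations while their adaptive rule does not. This agrees with Theorems 2 and 3.

## 6. Discussion

With many standardized covariates, a small ratio $m/n$ does not by itself make the $m$-out-of-$n$ bootstrap test valid. The resample size must shrink with $p$ at a rate set by the concentration of the null statistic. The adaptive rule achieves this, and the correction of Section 3 makes it unnecessary.

The upper thresholds on $m$ are sharp, but we make no such claim for the floor. The exponent 12 comes from the Gaussian approximation and is too large to guide practice. We have not treated working models of growing dimension, nearly collinear scores, or conditioning sets that remain random in the limit.

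## Appendix A. Assumptions

We use the notation of Section 4. The constants $c,C>0$ do not depend on $n$ or $k$.

**(A1)** The size of $J$ and the dimension of $\zeta$ are fixed, and every covariate has sub-Gaussian norm at most $C$. On the ball of radius $c$ about $\zeta_0$, the functions $a_\zeta$ and $\omega_\zeta$ are twice continuously differentiable in $\zeta$. On this ball, $\omega_\zeta$ and its first two derivatives are bounded by $C$. Also, $a_\zeta$ and its first two derivatives are dominated there by a variable of sub-Gaussian norm at most $C$.

**(A2)** We have $v_k\ge c$, $E(\omega_{\zeta_0}\tilde X_J\tilde X_J^{\mathsf T})\succeq cI$, and $\operatorname{Var}(Z_k\mid Z_j,\ j\ne k)\ge c$.

**(A3)** There is a centered $\psi(O)$, with sub-exponential norm at most $C$, such that $\hat\zeta-\zeta_0=\mathbb P_n\psi+O_P(n^{-1})$. For every sequence $\underline m\le m\le n$, the estimator computed from the resample satisfies $\hat\zeta^*-\zeta_0=\mathbb P_m^*\psi+O_P(m^{-1})$, under the joint law of data and resample.

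**(A4)** We have $p\to\infty$, $\underline m\le n$ and $\underline m/\log^{12}(pn)\to\infty$.

The last part of (A2) bounds the variance inflation factors of the scores. It allows strong common factors. Assumption (A3) is the usual expansion of a smooth finite-dimensional estimator, and is immediate for a sample mean or a prespecified $\phi$. Ties in $\hat k$ are broken by index, and an undefined statistic is set to zero.

## Appendix B. Proofs

All proofs are given in the setting of Section 4. Constants may change from line to line. Let $G$ be the distribution function of $M$, which is symmetric. Put $\mu=E\|Z\|$ and $Q(h)=\sup_{x\ge0}P(x\le|M|\le x+h)$.

Besides Bernstein's inequality, we use four known facts.

**(F1)** (Massart, 1990.) The empirical distribution function of $g$ independent, identically distributed variables has uniform error greater than $t$ with probability at most $2e^{-2gt^2}$.

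**(F2)** (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013.) Let $\bar\sigma^2=\max_k\Sigma_{kk}$. Then $\operatorname{Var}\|Z\|\le\bar\sigma^2$, $\mu\le\bar\sigma\{2\log(2p)\}^{1/2}$, and for $h\ge0$,

$$
\Phi^{-1}\{P(\|Z\|\le x+h)\}\ge\Phi^{-1}\{P(\|Z\|\le x)\}+h/\bar\sigma .
$$

If $\operatorname{Var}(Z_j-Z_k)\ge c$ for all $j\ne k$, then $\mu\ge c'(\log p)^{1/2}$.

**(F3)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Let $x_1,\dots,x_r$ be independent centered vectors in $\mathbb R^p$, and let $L\ge1$. Suppose that for all $i,k$ and $l=1,2$,

$$
r^{-1}\sum_iEx_{ik}^2\ge c,\qquad r^{-1}\sum_iE|x_{ik}|^{2+l}\le L^l,\qquad Ee^{|x_{ik}|/L}\le2 .
$$

Then $r^{-1/2}\sum_ix_i$ and the centered Gaussian vector with the same covariance assign to every rectangle probabilities that differ by at most $C\{L^2\log^7(pr)/r\}^{1/6}$.

**(F4)** (Leadbetter, Lindgren and Rootzén, 1983, Theorem 11.1.2.) Consider standard normal variables with correlations $|r_{jk}|\le r_0<1$, and a rectangle whose endpoints all have absolute value at least $w$. Its probability differs from that under independence by at most $C(r_0)e^{-w^2/(1+r_0)}\sum_{j<k}|r_{jk}|$.

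By (A1)–(A3), the $\xi_k$ have bounded sub-exponential norms and $c\le v_k\le C$. By (A2) and (F2),

$$
\mu\asymp(\log p)^{1/2},\qquad \|Z\|=\mu+O_P(1). \tag{B.1}
$$

### B.1 Approximating the bootstrap distribution

The first lemma adapts Hoeffding's (1963) averaging argument, as used for subsampling by Romano and Shaikh (2012), to sampling with replacement.

**Lemma 1.** *Let $D_m=\sup_x|P^*(T_m^*\le x)-P(T_m^*\le x)|$. Then $ED_m\le(\pi m/n)^{1/2}$.*

*Proof.* Let $\Pi$ be the partition of $\{1,\dots,m\}$ that records which draws share an index, and let $r\le m$ be its number of blocks. Given $\Pi$, the statistic $T_m^*$ is a fixed function of a uniformly chosen ordered $r$-tuple of distinct observations.

For each permutation of the data, evaluate this function on $g=\lfloor n/m\rfloor$ disjoint consecutive $r$-tuples. The $g$ values are independent with distribution function $P(T_m^*\le\cdot\mid\Pi)$. By (F1), their empirical distribution function has expected uniform error at most $\{\pi/(2g)\}^{1/2}$. Its average over permutations is $P^*(T_m^*\le\cdot\mid\Pi)$. Average over $\Pi$ as well, and use the triangle inequality and $g\ge n/(2m)$. ∎

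The next lemma is an anti-concentration bound. Related bounds for differences of maxima, under other conditions, are due to Belloni, Fang and Shen (2024).

**Lemma 2.** *Let $\Delta$ be the gap between the two largest of the $|Z_k|$. For $h>0$, both $P(\Delta\le h)$ and $Q(h)$ are at most $Ch(\log p)^{1/2}$.*

*Proof.* Write $Z_k=E(Z_k\mid Z_{-k})+\sigma_kg_k$, where $g_k$ is standard normal and independent of $Z_{-k}$, and $\sigma_k^2\ge c$. Let $y_k=\max_{j\ne k}|Z_j|$.

For every real $x$, the normal density at $x$ equals $E\{g_k1(g_k\ge x)\}$ and also $E\{-g_k1(g_k\le x)\}$. Hence the conditional density of $|Z_k|$ at any $y\ge y_k$ is at most

$$
\sigma_k^{-1}E\{|g_k|1(|Z_k|\ge y)\mid Z_{-k}\}\le c^{-1/2}E\{|g_k|1(K=k)\mid Z_{-k}\}.
$$

If $I_k$ is an interval of length at most $h$ determined by $Z_{-k}$, summing over $k$ gives

$$
P(|Z_K|\in I_K)\le hc^{-1/2}E\max_k|g_k|\le Ch(\log p)^{1/2}.
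$$

Take $I_k=[y_k,y_k+h]$, and then $I_k=v_k^{1/2}[x,x+h]$. ∎

**Lemma 3.** *Under $H_0$, the distribution functions of $T_n$ and of $\tilde T=T_m^*/\sqrt{1+s^2}$ differ from $G$ by $o(1)$, uniformly in the argument and in $\underline m\le m\le n$. For $\tilde T$, the probability is over both data and resample.*

*Proof.* It suffices to treat an arbitrary sequence $m$. The original sample is covered by the same argument with $m=n$, all counts equal to one, and $1+s^2$ replaced by $1$. We omit stars from the estimators.

*Step 1: counts.* Let $N_i$ be the number of times that $O_i$ is drawn, and put $V=\sum_iN_i^2/m$. The indicators that two draws coincide are pairwise independent. Therefore $EV=1+(m-1)/n$ and $\operatorname{Var}V\le2/n$. Also $P(N_i\ge l)\le1/l!$. So the event

$$
\mathcal E=\{V\le3,\ \max_iN_i\le\log n\}
$$

has probability $1-O(1/n)$, and $V=1+s^2+O_P(n^{-1/2})$.

*Step 2: linearization.* Put $\delta_m=(\log p/m)^{1/2}$. Condition on counts in $\mathcal E$ and apply Bernstein's inequality, noting that $m\ge\log p\log^2n$. For any $O(p)$ functions $f_k$ with bounded sub-exponential norms, this gives

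$$
\max_k|\mathbb P_m^*f_k-Ef_k|=O_P(\delta_m).
$$

For a single function the order is $m^{-1/2}$. In particular $\hat\zeta-\zeta_0=O_P(m^{-1/2})$. Since $\omega_\zeta$ is bounded and Lipschitz in $\zeta$, the estimators $\hat\eta_k$ and $\hat v_k$ are within $O_P(\delta_m)$ of $\eta_k$ and $v_k$, uniformly in $k$.

The equation defining $\hat\eta_k$ gives

$$
\hat v_k\hat\theta_k=\mathbb P_m^*(\hat U_kR_{\hat\zeta})=\mathbb P_m^*(U_kR_{\hat\zeta})-(\hat\eta_k-\eta_k)^{\mathsf T}\mathbb P_m^*(\tilde X_JR_{\hat\zeta}).
$$

The last average is $O_P(m^{-1/2})$, because $E(\tilde X_JR_{\zeta_0})=0$. Expand the first term to second order in $\hat\zeta$ and use (A1) and (A3). With $S=m^{1/2}\mathbb P_m^*\xi$, we obtain

$$
\max_k\big|m^{1/2}v_k^{-1/2}\hat v_k\hat\theta_k-S_k\big|=O_P(\delta_m). \tag{B.2}
$$

So far $H_0$ has not been used.

Under $H_0$ we have $\|S\|=O_P\{(\log p)^{1/2}\}$. Put $\bar S=S/V^{1/2}$ and $\tilde S_k=\{m\hat v_k/(1+s^2)\}^{1/2}\hat\theta_k$. Then $\hat k$ maximizes $|\tilde S_k|$, and

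$$
\|\tilde S-\bar S\|+\big|\tilde T-v_{\hat k}^{-1/2}\tilde S_{\hat k}\big|=O_P(m^{-1/2}\log p)=o_P\{(\log p)^{-1/2}\}. \tag{B.3}
$$

*Step 3: rectangles.* Condition on counts in $\mathcal E$, and let $r$ be the number of positive counts. By the Cauchy–Schwarz inequality, $m/3\le r\le m$. We can write

$$
\bar S=r^{-1/2}\sum_{i:N_i>0}w_i\xi(O_i),\qquad w_i=N_i\{r/(mV)\}^{1/2}.
$$

Here $w_i\le\log n$ and $\sum_iw_i^2=r$. Thus $\bar S$ has conditional covariance $\Sigma$, and (F3) applies with $L=C\log n$. Removing the conditioning, the rectangle probabilities of $\bar S$ and $Z$ differ by at most

$$
C\{\log^9(pn)/m\}^{1/6}+C/n=o\{(\log p)^{-1/2}\}.
$$

*Step 4: selection.* Fix $\epsilon\in(0,1)$, and put $h=\epsilon(\log p)^{-1/2}$ and $u_i=ih$. Consider the $O\{(\log p)^{1/2}\}$ cells $(u_i,u_{i+1}]$ that meet $[\mu-1/\epsilon,\mu+1/\epsilon]$. For real $x$, let $\mathcal I_i$ be the set of pairs $(k,\nu)$, $\nu=\pm1$, with $\nu u_iv_k^{-1/2}\le x$. Define

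$$
B_i=\Big\{z:\ u_i<\max_{(k,\nu)\in\mathcal I_i}\nu z_k\le u_{i+1},\quad\max_{(k,\nu)\notin\mathcal I_i}\nu z_k\le u_i-h\Big\}.
$$

These sets are disjoint, and each is a difference of two nested rectangles. By Step 3, $\bar S$ and $Z$ fall in $\bigcup_iB_i$ with probabilities that differ by $o(1)$, uniformly in $x$.

Suppose $\bar S\in B_i$ and the left side of (B.3) is below $h/2$. Then $\hat k$, paired with the sign of $\tilde S_{\hat k}$, belongs to $\mathcal I_i$. Also $|\tilde S_{\hat k}|$ is within $2h$ of $u_i$. Hence $\tilde T\le x+Ch$.

Conversely, $Z\in\bigcup_iB_i$ whenever $|\|Z\|-\mu|\le1/\epsilon$, $\Delta>2h$ and $M\le x-Ch$. Lemma 2 and Chebyshev's inequality now give

$$
P(\tilde T\le x)\ge G(x)-C\epsilon-o(1),
$$

uniformly in $x$. The same argument for $-\tilde T$ gives the reverse bound. Let $\epsilon\to0$. ∎

Define $\bar H_m(x)=G\{(x+sT_n)/\sqrt{1+s^2}\}$. By Lemma 3, there is a deterministic sequence $\epsilon_n\to0$ such that, under $H_0$,

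$$
\sup_x|H_m(x)-\bar H_m(x)|\le D_m+\epsilon_n\qquad(\underline m\le m\le n). \tag{B.4}
$$

Since $G$ is continuous, the bound also holds for left limits.

Finally, let $b_p$ solve $2p\bar\Phi(b_p)=1$, so that $b_p^2\sim2\log p$.

**Lemma 4.** *Let $(Y,Y')$ be a centered Gaussian vector with two blocks of length $p$. Suppose it has unit variances, correlations bounded in absolute value by $r_0<1$, and bounded absolute row sums of correlations. Then the four variables $b_p\{\max_k(\pm Y_k)-b_p\}$ and $b_p\{\max_k(\pm Y_k')-b_p\}$ converge jointly to independent variables with distribution function $\exp(-e^{-y}/2)$.*

*Proof.* For independent coordinates, this follows from $p\bar\Phi(b_p+y/b_p)\to e^{-y}/2$. In general apply (F4) with $w=b_p-O(1/b_p)$. The error is $O\{p(p^{-2}\log p)^{1/(1+r_0)}\}$, which tends to zero. ∎

Under (W), Assumption (A2) bounds the correlations away from $\pm1$. Thus Lemma 4 applies to $Z/\sigma$ and an independent copy.

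### B.2 Proof of Theorem 1

By Lemma 3 and the continuity of $G$, the variable $\bar F(|T_n|)$ is valid. We have $\bar H_m(T_n)=G(\lambda T_n)$ and $2\min\{G(x),1-G(x)\}=\bar F(|x|)$. So (B.4) and Lemma 1 give (2.2) when $m=o(n)$.

For standardized covariates, passing to subsequences leaves only the case $s\to s_0>0$. By Lemma 3 and (B.1), in probability,

$$
|T_n|/\mu\to1,\qquad|T_m^*|/\mu\to(1+s_0^2)^{1/2}<1+s_0. \tag{B.5}
$$

Hence $\hat P_m\le2P^*\{|T_m^*|\ge(1+s)|T_n|\}\to0$ in probability. Also $\bar F(\lambda|T_n|)\to0$, so (2.2) holds.

Since $\bar F$ is monotone, Lemma 3 and (2.2) give

$$
E\hat P_m=P(|M'|>\lambda|M|)+o(1)=(1-\kappa_n)/2+o(1).
$$

This proves the criterion for $\hat P_m\to0$, and shows that validity requires $\kappa_n\to0$. If $\kappa_n\to0$, the nonnegative difference $\bar F(|T_n|)-\bar F(\lambda|T_n|)$ has mean tending to zero. Validity follows. ∎

### B.3 Proof of Theorem 2

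(i) Since $1\le\lambda\le1+s$,

$$
0\le\bar F(|T_n|)-\bar F(\lambda|T_n|)\le Q(s|T_n|). \tag{B.6}
$$

By Lemma 2 and (B.1), the right side is $O_P(s\log p)$. Apply Theorem 1.

(ii) Fix $\alpha'<\alpha$, and let $\bar F(x)=\alpha'$. By (B.1), $x\ge\mu/2$ for large $n$. For $s\le1$ we have $\lambda^2\ge1+s$, so $1-1/\lambda\ge s/4$. By (2.2), Lemma 3 and (F2),

$$
P(\hat P_m\le\alpha)\ge\bar F(x/\lambda)-o(1)\ge\bar\Phi\{z_{\alpha'}-s\mu/(8\bar\sigma)\}-o(1).
$$

Use $\mu\ge c(\log p)^{1/2}$ and let $\alpha'\uparrow\alpha$.

(iii) By Lemmas 3 and 4, both $b_p(\|Z\|/\sigma-b_p)$ and $b_p(|T_n|/\sigma-b_p)$ converge in law to a variable $\Gamma$ with distribution function $\exp(-e^{-y})$. If $\tau<\infty$, then $s\to0$ and $(\lambda-1)b_p^2\to\tau$. By (2.2), $\hat P_m$ converges in law to $1-\exp(-e^{-\Gamma-\tau})$. Since $\exp(-e^{-\Gamma})$ is uniform, the stated limit follows. If $\tau=\infty$, then $(\lambda-1)b_p^2\to\infty$ and $\hat P_m\to0$.

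(iv) Write $Z_k/\sigma=\rho^{1/2}e_0+(1-\rho)^{1/2}e_k$ with independent standard normal $e_0,\dots,e_p$. Then

$$
\|Z\|/\sigma=(1-\rho)^{1/2}b_p+\rho^{1/2}|e_0|+O_P(1/b_p),
$$

and the remainder is $o_P(\rho^{1/2})$. Also $(\lambda-1)\{(1-\rho)/\rho\}^{1/2}b_p\to\tau$. As in (iii), $\hat P_m$ converges in law to $2\bar\Phi(|e_0|+\tau)$, which gives the result. ∎

### B.4 Proof of Theorem 3

Put $s_j=(m_j/n)^{1/2}$. For large $n$, $s_{j+1}\le(1-c)s_j$ throughout the search range.

First suppose that $\overline m=o(n)$. Summing Lemma 1 over this geometric grid gives $E\sum_jD_{m_j}\le C(\overline m/n)^{1/2}\to0$. Thus the error in (B.4) is $o_P(1)$ simultaneously over the grid.

At the last index of the range, $m_j\le\underline m/d^2+1$, so $s_j\log p\to0$. By Lemma 2 and (B.1), both $\bar H_{m_j}$ and $\bar H_{m_{j+1}}$ are then uniformly within $o_P(1)$ of $G$. The minimum in the rule is therefore $o_P(1)$, and so

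$$
\sup_x|\bar H_{m_{\hat j}}(x)-\bar H_{m_{\hat j+1}}(x)|=o_P(1). \tag{B.7}
$$

We next show that a small successive difference forces a small shift. By symmetry assume $T_n\ge0$. For $x\le0$, put $y=(1+s_j^2)^{1/2}x-s_jT_n$. Then

$$
\bar H_{m_j}(y)=G(x),\qquad\bar H_{m_{j+1}}(y)\le G\{x-(s_j-s_{j+1})T_n/\sqrt2\}.
$$

Taking the supremum over $x\le0$, we get for every $j$ in the range

$$
\sup_y|\bar H_{m_j}(y)-\bar H_{m_{j+1}}(y)|\ge\tfrac12Q(cs_j|T_n|/\sqrt2)\ge c'Q(s_j|T_n|).
$$

The last step uses the subadditivity of $Q$. With (B.7), this gives $Q(s_{\hat j}|T_n|)=o_P(1)$. Now (B.4) and (B.6) prove (i).

Next let the covariates be standardized and $\overline m=n$. The minimum in the rule is still $o_P(1)$. Fix $j$. By (B.5), the conditional law of $\operatorname{sign}(T_n)(T_{m_j}^*-s_jT_n)/\mu$ concentrates near the two points

$$
\pm(1+d^j)^{1/2}-d^{j/2}.
$$

The points for $j$ and $j+1$ are four distinct numbers. One of the points for $j$ carries mass at least $1/2-o_P(1)$, so

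$$
\sup_x|H_{m_j}(x)-H_{m_{j+1}}(x)|\ge1/4-o_P(1).
$$

Hence $P(\hat j=j)\to0$ for each fixed $j$. It follows that, with probability tending to one, $\hat m$ lies below some deterministic sequence of order $o(n)$. The preceding argument then applies.

For (ii), the union bound gives $\bar F(\sigma z_{\alpha/(2p)})\le\alpha$. On the event that the pretest selects $m=n$, Lemma 2 and the condition on $\hat\sigma_n$ therefore give $\bar F(|T_n|)\le\alpha+o_P(1)$. By (i), the probability that this event occurs while $\hat P_{\hat m}>\alpha$ tends to zero. Also $\hat P_n\to0$ in probability, by Theorem 2(ii). So the rejection event agrees with $\{\hat P_{\hat m}\le\alpha\}$ up to probability $o(1)$. ∎

### B.5 Proof of Theorem 4

Under $H_0$, (B.4) gives $|\tilde P_m-\bar F(|T_n|)|\le2(D_m+\epsilon_n)$. Lemma 1 proves (i).

For (ii) we show that $D_m=o_P(1)$ for all $m\le n$. Draw two conditionally independent resamples, and mark the second with primes. Given the counts, $(\bar S,\bar S')$ has diagonal covariance blocks $\Sigma$ and off-diagonal blocks $\gamma\Sigma$, where

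$$
\gamma=\frac{\sum_iN_iN_i'}{m(VV')^{1/2}} .
$$

The variable $\sum_iN_iN_i'/m$ has mean $s^2$ and variance at most $1/n$. Hence $\gamma=s^2/(1+s^2)+o_P(1)$, and $0\le\gamma\le2/3$ with probability tending to one.

Step 3 of Lemma 3 applies in dimension $2p$. The sum now runs over the indices with $N_i+N_i'>0$, of which there are between $m/3$ and $2m$. The approximating Gaussian vector, divided by $\sigma$, satisfies the conditions of Lemma 4. So the four normalized maxima of $\pm\bar S/\sigma$ and $\pm\bar S'/\sigma$ have independent continuous limits.

By (B.3) and the continuous mapping theorem, the pairs

$$
\big(\operatorname{sign}\tilde T,\ b_p(|\tilde T|/\sigma-b_p)\big),\qquad\big(\operatorname{sign}\tilde T',\ b_p(|\tilde T'|/\sigma-b_p)\big)
$$

have independent limits. For $x_n=\pm\sigma(b_p+y/b_p)$ with $y$ fixed, it follows that

$$
\operatorname{Var}P^*(\tilde T\le x_n)=P(\tilde T\le x_n,\tilde T'\le x_n)-P(\tilde T\le x_n)^2\to0 .
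$$

The limits of $G(x_n)$ form a dense subset of $(0,1)$. Monotonicity and Lemma 3 then give $D_m=o_P(1)$.

For (iii), the quantities $v_k^{1/2}\theta_k$ are bounded. By (B.2), $\hat v_k^{1/2}\hat\theta_k=v_k^{1/2}\theta_k+O_P(\delta_m)$ in the resample, uniformly in $k$. The same holds in the sample with $\delta_n$. The signal condition then gives

$$
|T_m^*|/|T_n|\le s\,(\max_kv_k/\min_kv_k)^{1/2}+o_P(1).
$$

In either case of (iii), the leading term is eventually below $\sqrt{1+s^2}$ by a fixed margin. Hence $\tilde P_m\le2P^*(|T_m^*|\ge\sqrt{1+s^2}\,|T_n|)\to0$ in probability. ∎

### B.6 Proof of Theorem 5

The proofs above already cover the general statistics. For the last assertion, $E(a_{\zeta_0}-\omega_{\zeta_0}\tilde X_J^{\mathsf T}\beta\mid X)$ is zero in a trial. In an observational study it equals $(q_0-q_{\zeta_0})(h_0-h_{\zeta_0})$, which is also zero. Multiply by $U_k$, take expectations, and use $E(\omega_{\zeta_0}\tilde X_JU_k)=0$. This gives $v_k\theta_k=0$. ∎

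## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory* **26**, 426–468.

Belloni, A., Fang, E. X. and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1–31.

Bickel, P. J. and Ren, J.-J. (2001). The bootstrap in hypothesis testing. In *State of the Art in Probability and Statistics*, 91–112. Institute of Mathematical Statistics.

Bickel, P. J. and Sakov, A. (2008). On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statist. Sinica* **18**, 967–985.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

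Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95**, 125–140.

Hall, P. and Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Ann. Statist.* **37**, 3929–3959.

Hill, J. B. (2026). A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

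Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc.* **113**, 780–788.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

McKeague, I. W. and Qian, M. (2015). An adaptive resampling test for detecting the presence of significant predictors. *J. Amer. Statist. Assoc.* **110**, 1422–1433.

Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer.

Qian, M., Chakraborty, B., Maiti, R. and Cheung, Y. K. (2021). A sequential significance test for treatment by covariate interactions. *Statist. Sinica* **31**, 1353–1374.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23**, 2379–2412.

Romano, J. P. and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* **40**, 2798–2822.
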